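# The number of augmentations in the inverse Fermat-Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ weighted points in $\mathbb R^d$ and a further point $P_0$, the inverse Fermat-Weber problem asks for a cheapest change of the weights, within given bounds, that makes $P_0$ a Euclidean 1-median. In the plane with unit costs, the greedy algorithm of Burkard, Galavii and Gassner closes the optimality gap with $O(n)$ linear augmentations. At every moment its cost is minimal for the part of the gap closed so far. We determine the worst-case number of augmentations needed by any method whose cost stays within a factor $\alpha$ of this minimum throughout. For real data, unit costs and fixed $d\ge3$, it is $\Theta(n^d)$ if $\alpha=1$ and $\Theta(n^{d-1})$ for every fixed $\alpha>1$. For general positive costs it is $\Theta(n^d)$ for all fixed $d\ge2$ and $\alpha\ge1$.

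## 1 Inverse location problems and parametric programs

Burkard, Galavii and Gassner [5] studied the inverse Fermat-Weber problem in the plane. If $P_0$ is not one of the given points, the problem is a linear program with bounded variables and $d$ equations. For fixed $d$ it can be solved in linear time by the method of Megiddo and Tamir [8]. The main result of [5] is a simple combinatorial algorithm for unit costs. It shortens the resultant force at $P_0$, without turning it, by $O(n)$ changes of pairs of weights. An example in [5] shows that the algorithm fails for general costs. Later, Baroughi Bonab, Burkard and Alizadeh [3] treated variable coordinates, and Fathali [6] gave a row generation method for $L_p$ distances.

The greedy algorithm traces the optimal solutions of a parametric linear program. Murty [10] showed that such programs can have exponentially many breakpoints. With bounded variables and $d$ equations, counting bases gives the upper bound $O(n^d)$; see Michini and Wang [9] for general bounds of this type. The closest lower bound is due to Rörig, Witte and Ziegler [12]. Extending three-dimensional examples based on Bern et al. [4], they constructed zonotopes in $\mathbb R^{d+1}$ with $n$ generators and a planar section with $\Omega(n^d)$ vertices. This essentially settles the exact question for general costs. Unit costs, however, confine the generators to a circular cone, and by [5] this restriction does matter in the plane.

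Approximations of parametric programs have also been studied. Allamigeon et al. [2] introduced the straight line complexity, which counts the segments needed to follow a curve within a given factor. Exponential examples in growing dimension go back to Allamigeon, Benchimol, Gaubert and Joswig [1]. Nemesch et al. [11] consider approximation algorithms for parametric right-hand sides.

In this paper we determine how much unit costs save in each fixed dimension. If exact optimality is maintained, they save a factor of order $n$ in the plane and only a constant factor in every higher dimension. If a fixed relative error is allowed, they save a factor of order $n$ in every dimension $d\ge2$, and no more. We borrow nested zigzags from [4, 12], and widely separated cost scales are familiar from [1]. The main new ingredients are a realization of the zigzags by unit vectors without loss of a dimension, and an upper bound that eliminates one dimension at a small relative cost.

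Section 2 defines the model and states the result. Section 3 treats general costs. Section 4 treats unit costs, first exactly and then approximately.

## 2 The inverse Fermat-Weber problem and its schedules

Let $P_0$ be the origin. Let $P_1,\dots,P_n\ne P_0$ have positive weights $w_i$ and directions $u_i=P_i/\|P_i\|$. The origin is a 1-median if and only if the resultant $\sum w_iu_i$ vanishes. After a rotation the resultant is $-Ge$, where $e$ is the last unit vector. We assume that the *gap* $G$ is positive.

A *change* is a vector $z$ with $-q_i\le z_i\le p_i$, where $p_i\ge0$ and $0\le q_i\le w_i$ are given. Its cost is $C(z)=\sum c_i|z_i|$, where $c_i>0$. *Unit costs* means that all $c_i=1$. A change is *balanced* with *gain* $t$ if $\sum z_iu_i=te$. The inverse problem asks for a cheapest balanced change of gain $G$, and we consider only feasible instances.

For $0\le t\le G$, let $\varphi(t)$ be the minimum cost of a balanced change of gain $t$. This *cost curve* is convex and piecewise linear, has positive slopes, and satisfies $\varphi(0)=0$. For unit costs, $\varphi(t)\ge t$.

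**Definition 2.1.** *Let $\alpha\ge1$. A balanced change of gain $t\in[0,G]$ is $\alpha$-good if its cost is at most $\alpha\varphi(t)$. An $\alpha$-schedule is a polygonal path from $0$ to a change of gain $G$, all of whose points are $\alpha$-good. Its segments are called augmentations.*

Suppose that a method performs linear balanced augmentations and uses the size of the gap only to decide when to stop. If it returns an $\alpha$-approximation for every size of the gap, then it traces an $\alpha$-schedule. The greedy algorithm is of this kind. Thus [5, Theorem 3.6 and Proposition 3.7] show that every planar unit-cost instance has a $1$-schedule with $O(n)$ augmentations, each changing at most two weights.

**Theorem 2.2.** *Fix $d\ge2$ and $\alpha\ge1$. In the worst case over instances with $n$ points in $\mathbb R^d$, the least number of augmentations in an $\alpha$-schedule is*

- *(a) $\Theta(n^d)$ for general positive costs;*
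- *(b) $\Theta(n^d)$ for unit costs, if $\alpha=1$ and $d\ge3$;*
- *(c) $\Theta(n^{d-1})$ for unit costs, if $\alpha>1$ or $d=2$.*

*The upper bounds are attained by schedules that end in an optimal solution and change at most $d+1$ weights per augmentation. The lower bounds allow any number of weights to change at once.*

We use the standard conformal decomposition. A *circuit* of a matrix is a nonzero kernel vector of minimal support. A kernel vector with $\tau$ nonzero entries is a sum of at most $\tau$ circuits whose nonzero entries agree with it in sign. If the matrix has $d$ rows, a circuit has at most $d+1$ nonzero entries.

We also need a standard description of parametric solutions. Let $g_1,\dots,g_N$ span $\mathbb R^d$, let $r(t)$ be affine in $t$, and consider

$$\min\Big\{c^Tx:\ \sum_a x_ag_a=r(t),\ 0\le x_a\le b_a\Big\}. \tag{1}$$

Here $b_a\in[0,\infty]$, with $c_a>0$ whenever $b_a=\infty$. Assume that (1) is feasible on $[t_0,t_1]$.

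Replace $c$ by a nearby vector $c'$ under which no circuit has cost zero and all circuits of negative cost stay negative. By conformal decomposition, every $c'$-optimal solution is $c$-optimal. Call column $a$ *tight* at $y\in\mathbb R^d$ if $\langle g_a,y\rangle=c'_a$. The tight columns are linearly independent, since a circuit among them would have cost zero. A feasible $x$ is $c'$-optimal if and only if some $y$ satisfies

$$\langle g_a,y\rangle<c_a'\ \Rightarrow\ x_a=0,\qquad \langle g_a,y\rangle>c'_a\ \Rightarrow\ x_a=b_a. \tag{2}$$

Call $y$ an *active vertex* if it has $d$ tight columns and satisfies (2) with a feasible $x$ for some $t\in[t_0,t_1]$.

**Lemma 2.3.** *If there are $V$ active vertices, the $c'$-optimal solutions of (1) form a polygonal path with at most $V$ segments. Each segment changes at most $d$ variables.*

**Proof.** Condition (2) is preserved when $y$ moves to a vertex of its closed cell in the arrangement of the hyperplanes $\langle g_a,y\rangle=c'_a$. Hence every $t$ has an active vertex. This vertex fixes the variables that are not tight, and the equations determine the others as affine functions of $t$. So the optimum is unique, and each active vertex describes it on a closed interval. These intervals cover $[t_0,t_1]$. □

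### 2.1 Numerical example

In three dimensions a weight increase may have to be revoked, even for unit costs. Take

$$P_1=(1,0,0),\quad P_2=(-3,0,4),\quad P_3=(2,2,1),\quad P_4=(0,-1,0),$$

with $q=0$ and $p=(6,10,9,6)$. A fifth point of fixed weight is chosen so that the resultant is $-11e$.

A balanced change satisfies $z_1=\frac35z_2-\frac23z_3$ and $z_4=\frac23z_3$. Its gain is $t=\frac45z_2+\frac13z_3$ and its cost is $2t+\frac13z_3$. The optimal change therefore moves from $0$ to $(6,10,0,0)$ at $t=8$, and then to $(0,10,9,6)$ at $t=11$. Our constructions nest such reversals.

## 3 Schedules for general cost coefficients

All our examples are *generated* by nonzero vectors $P_1,\dots,P_N$ with nonnegative last coordinates and by numbers $\kappa_a>0$, as follows. We place a point of weight 1 in direction $P_a$. Its weight may be raised by at most $\|P_a\|$, at cost $c_a=\kappa_a/\|P_a\|$ per unit, and may not be lowered. With $z_a=\|P_a\|\xi_a$, the balanced changes and their costs are given by

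$$\xi\in[0,1]^N,\qquad \sum\xi_aP_a=te,\qquad C=\sum\kappa_a\xi_a.$$

Unit costs correspond to $\kappa_a=\|P_a\|$. Let $G$ be the largest possible gain, and add one point of fixed weight that makes the resultant $-Ge$.

An *$\alpha$-bend* of a function $f$ is an open interval $(t^-,t^+)$ containing a point $t$ at which the linear interpolant of $f$ between $t^-$ and $t^+$ exceeds $\alpha f(t)$.

**Lemma 3.1.** *If the cost curve of a generated instance has $k$ disjoint $\alpha$-bends, then every $\alpha$-schedule has more than $k$ augmentations.*

**Proof.** Suppose that the gains along one augmentation cover a bend $(t^-,t^+)$. Along this augmentation the cost is an affine function of the gain. It is at least $\varphi$ at $t^-$ and $t^+$, so it exceeds $\alpha\varphi$ somewhere between them, a contradiction. Hence each bend contains the gain of a corner of the schedule. □

A *system of dimension $d$* consists of

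- a polytope $Q=\{x\in[0,1]^N:Ax=0\}$, where $A$ has $d-1$ rows;
- a linear gain $T$ with nonnegative coefficients $T_a$, not identically zero on $Q$;
- a linear cost $K$ with positive coefficients $K_a$.

Its cost curve is $\psi(t)=\min\{K(x):x\in Q,\ T(x)=t\}$. Scaling preserves the number of disjoint bends, so we may normalize $\max_QT=1$ and $\sum K_a\le1$.

**Lemma 3.2.** *For all integers $d,m\ge1$ and every $\alpha\ge1$, there is a system of dimension $d$ with at most $2md$ variables whose cost curve has $m^d$ disjoint $\alpha$-bends. If $d\ge2$, no column $A_a$ of $A$ is zero.*

**Proof.** For $d=1$ take $m+1$ variables, $T=\sum x_i$ and $K=\sum M^ix_i$ with $M>8\alpha$. Then $\psi(i)\le2M^i$ and $\psi(i+\frac12)\ge\frac12M^{i+1}$. Thus $(i-\frac12,i+\frac12)$ is an $\alpha$-bend for $i=1,\dots,m$.

Now take a normalized system with cost curve $\psi$. Choose $H\ge1$ such that all slopes of $\psi$ are at least $1/H$. Add variables $f_i,r_i\in[0,1]$ for $i=1,\dots,m$, and the equation

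$$K(x)=\sum_i f_i-\sum_i r_i.$$

Every variable occurs in this equation. Define the new gain and cost by

$$T'=T(x)+H\sum_i r_i,\qquad K'=K(x)+\sum_i\big(M^{2i-1}f_i+M^{2i}r_i\big),$$

where $M$ is a new parameter. Let $\psi_M$ be the new cost curve. We claim that for $t\in[0,1]$ and $i=1,\dots,m$,

$$\lim_{M\to\infty}M^{-(2i-1)}\,\psi_M\big((i-1)H+t\big)=\psi(t). \tag{3}$$

For the upper estimate, let $x$ be optimal for $t$. Put $f_l=r_l=1$ for $l<i$, put $f_i=\psi(t)$, and set the other new variables to zero. The cost is $M^{2i-1}\psi(t)+O(M^{2i-2})$.

For the lower estimate, consider a limit point of optimal solutions as $M\to\infty$. By the upper estimate it has $r_i=0$, and $f_l=r_l=0$ for $l>i$. Put $\Delta=i-1-\sum_{l<i}r_l\ge0$. Then $T(x)=t+H\Delta$ and $K(x)\le f_i+\Delta$. Therefore

$$f_i\ge\psi(t+H\Delta)-\Delta\ge\psi(t).$$

Since $K'\ge M^{2i-1}f_i$, this proves (3).

A bend is defined by a strict homogeneous inequality between three function values. Thus, for large $M$, each of the given bends of $\psi$ reappears in each of the $m$ disjoint intervals $((i-1)H,(i-1)H+1)$. Induction on $d$ completes the proof. □

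**Theorem 3.3.** *Let $d\ge2$, $m\ge1$ and $\alpha\ge1$. There is an instance in $\mathbb R^d$ with at most $2md+1$ points in which every $\alpha$-schedule has more than $m^d$ augmentations. Conversely, for fixed $d$, every instance has a $1$-schedule with $O(n^d)$ augmentations, each changing at most $d$ weights.*

**Proof.** For the lower bound, take the system of Lemma 3.2 and apply Lemma 3.1 to the instance generated by $P_a=(A_a,T_a)$ and $\kappa_a=K_a$.

For the upper bound, split each $z_i$ into an increase and a decrease, with columns $u_i$ and $-u_i$. If necessary, add columns with upper bound zero so that the columns span $\mathbb R^d$. There are $O(n^d)$ active vertices, and Lemma 2.3 applies. □

## 4 Schedules for unit costs

### 4.1 A lower bound for exact schedules

We first add a zigzag whose gain is the plain sum of its variables. We then show that a program of this form can be realized with unit costs in the same dimension.

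We repeatedly use the following fact. After a sufficiently small perturbation of a linear function, its minimizers on a fixed polytope lie among the original minimizers.

**Theorem 4.1.** *Let $d\ge3$ and $m\ge1$. There is a unit-cost instance in $\mathbb R^d$ with at most $2md+1$ points whose cost curve has more than $m^d$ linear pieces. Every $1$-schedule for it has more than $m^d$ augmentations.*

**Proof.** *Step 1: the zigzag.* Take the normalized system of dimension $d-1$ from Lemma 3.2. Its cost curve $\psi$ has at least $m^{d-1}$ breakpoints in $(0,1)$. Add variables $y\in[0,1]^m$ and the equation $\sum_j(-1)^{j-1}y_j=T(x)$. Call the resulting polytope $R$, and put

$$\theta=\sum_j y_j,\qquad D=\sum_j jy_j+\gamma K(x),$$

where $\gamma>0$ is so small that all slopes of $\gamma\psi$ are at most $\frac12$.

For a given $\theta\in[0,m]$, let $y^\circ=(1,\dots,1,*,0,\dots,0)\in[0,1]^m$ have sum $\theta$. Its alternating sum is $\tau(\theta)=\operatorname{dist}(\theta,2\mathbb Z)$. Let $(x,y)\in R$ have the same value of $\theta$. There is an index $p$ such that $y_j\le y_j^\circ$ for $j\le p$ and $y_j\ge y_j^\circ$ for $j>p$. Hence

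$$\sum_j j(y_j-y^\circ_j)=\sum_j\big(j-p-\tfrac12\big)(y_j-y_j^\circ)\ge\tfrac12\|y-y^\circ\|_1\ge\tfrac12|T(x)-\tau(\theta)|.$$

By the choice of $\gamma$, the minimum of $D$ for given $\theta$ is therefore

$$\sum_j jy^\circ_j+\gamma\psi(\tau(\theta)).$$

The first term is affine between consecutive integers. So this convex function has at least $m^d$ breakpoints in $(0,m)$. Including the two endpoints, we obtain numbers $\sigma_1,\dots,\sigma_V$, with $V=m^d+2$, such that the faces

$$F_l=\operatorname*{argmin}_R\,(D-\sigma_l\theta)$$

are pairwise disjoint.

*Step 2: expressing $\theta$ by Euclidean lengths.* Rename all variables $x_1,\dots,x_N$, and write the equations of $R$ as $\sum x_ag_a=0$ with $g_a\in\mathbb R^{d-2}\times\mathbb R$. Let $Y$ index the former variables $y_j$. Then $g_a=(0,\pm1)$ for $a\in Y$, and $g_a=(A_a,-T_a)$ otherwise.

Since $d\ge3$, all $A_a$ are nonzero. Hence there is a unit vector $\omega\in\mathbb R^{d-2}\times\{0\}$ with $\langle\omega,g_a\rangle\ne0$ for all $a\notin Y$. This is the point at which the construction fails in the plane.

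For $M>0$, consider the invertible map $Eg=g+M\langle\omega,g\rangle\omega$. Let $I=\{a:\langle\omega,g_a\rangle<0\}$, and put

$$(v_a,\xi_a)=\begin{cases}(Eg_a,\ x_a),&a\notin I,\\(-Eg_a,\ 1-x_a),&a\in I,\end{cases}\qquad v_*=\sum_{a\in I}Eg_a.$$

This identifies $R$ with the face $\xi_*=1$ of

$$R'=\Big\{\xi\in[0,1]^{N+1}:\ \xi_*v_*+\sum_{a=1}^N\xi_av_a=0\Big\}.$$

On $R$ we have

$$W:=\sum_{a=1}^N\|v_a\|\xi_a=-\langle\omega,v_*\rangle+\sum_{a=1}^N\big(\|v_a\|-\langle\omega,v_a\rangle\big)\xi_a.$$

For $a\in Y$, the coefficient in the last sum is 1. For $a\notin Y$, it tends to zero as $M\to\infty$, because $\langle\omega,v_a\rangle\to+\infty$ while the component of $v_a$ orthogonal to $\omega$ stays fixed. Thus $W$ tends to $\theta$ on $R$, up to an additive constant. Fix $M$ so large that, for every $l$, the minimizers of $D-\sigma_lW$ on $R$ lie in $F_l$.

*Step 3: the last coordinate.* Write $D=\text{const}+\sum_{a=1}^ND_a\xi_a$. The function $h\mapsto\sqrt{\|v_a\|^2+h^2}-\sqrt2\,h$ is a decreasing bijection of $\mathbb R$ that vanishes at $h=\|v_a\|>0$. For $\delta>0$, define $h_a$ by

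$$\sqrt{\|v_a\|^2+h_a^2}-\sqrt2\,h_a=\delta D_a.$$

Then $h_a\to\|v_a\|$ as $\delta\to0$. Put $h_*=\|v_*\|+1$. For small $\delta$, consider the unit-cost instance generated by the vectors $P_a=(v_a,h_a)$ and $P_*=(v_*,h_*)$.

Its balanced changes form the polytope $R'$, which does not depend on $\delta$. Their cost $C$ and gain $t$ satisfy

$$C-(\sqrt2+\delta\sigma_l)t=\big(\|P_*\|-(\sqrt2+\delta\sigma_l)h_*\big)\xi_*+\delta\sum_{a=1}^N(D_a-\sigma_lh_a)\xi_a. \tag{4}$$

As $\delta\to0$, the coefficient of $\xi_*$ tends to a negative number and all other coefficients tend to zero. So for small $\delta$, every minimizer of (4) on $R'$ lies in $R$. There it minimizes $\sum(D_a-\sigma_lh_a)\xi_a$, which tends to $D-\sigma_lW$ up to a constant. For small $\delta$ it therefore lies in $F_l$.

It follows that the $V$ functions $\varphi(t)-(\sqrt2+\delta\sigma_l)t$ have pairwise disjoint sets of minimizers on $[0,G]$. Indeed, an optimal change for a common minimizer would lie in two of the faces $F_l$. Each of these sets contains a breakpoint or an endpoint. Hence $\varphi$ has at least $m^d$ interior breakpoints. Small intervals around them are disjoint $1$-bends, and Lemma 3.1 applies.

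The number of points is at most $2m(d-1)+m+2\le2md+1$. □

### 4.2 A lower bound for approximate schedules

**Theorem 4.2.** *Let $d\ge2$, $m\ge1$ and $\alpha\ge1$. There is a unit-cost instance in $\mathbb R^d$ with at most $2md+1$ points in which every $\alpha$-schedule has more than $m^{d-1}$ augmentations.*

**Proof.** By Lemma 3.2, take a normalized system of dimension $d-1$ whose cost curve $\psi$ has $m^{d-1}$ disjoint $2\alpha$-bends. In $\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, put

$$P_a=(\delta A_a,\ K_a,\ \delta T_a),\qquad P_*=(0,-1,0),$$

with $\delta>0$ so small that $\|P_a\|\le2K_a$ for all $a$.

In the generated unit-cost instance, the balanced changes are given by $\xi\in Q$ and $\xi_*=K(\xi)$. Their gain is $\delta T(\xi)$, and their cost lies between $2K(\xi)$ and $3K(\xi)$. Hence $2\psi(t)\le\varphi(\delta t)\le3\psi(t)$. Every $2\alpha$-bend of $\psi$ thus yields an $\alpha$-bend of $\varphi$, and Lemma 3.1 applies. □

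### 4.3 A matching upper bound

Fix $d\ge3$ and $\alpha>1$, and put $\varepsilon=\min(\alpha-1,1)$ and $\Lambda=30d/\varepsilon$. Implied constants depend only on $d$ and $\alpha$.

Split each change into an increase and a decrease, and discard variables with upper bound zero. We obtain $N\le2n$ variables $x_a\in[0,b_a]$ with unit vectors $u_a$ and linear cost $C(x)=\sum x_a$. The cost curve is unchanged, and an $\alpha$-schedule in these variables yields one in the original variables.

**Lemma 4.3.** *A segment of $\alpha$-good points that changes $\tau$ variables can be replaced by at most $\tau+1$ segments of $\alpha$-good points, each changing at most $d+1$ variables.*

**Proof.** Let the segment lead from $x$ to $x'$, changing the gain by $\Delta t$ and the cost by $\Delta C$. The vector $(x'-x,1)$ lies in the kernel of the matrix with columns $u_a$ and $-\Delta t\,e$. Decompose it conformally into at most $\tau+1$ circuits $(g^l,\lambda_l)$. Then $\lambda_l\ge0$ and $\sum\lambda_l=1$.

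Apply the vectors $g^l$ in increasing order of $C(g^l)-\lambda_l\Delta C$. These numbers sum to zero, so their partial sums are nonpositive. By conformality the new path respects the bounds. Each of its points has the same gain as some point of the original segment, and no larger cost. □

Call an interval $[t_0,t_1]\subset(0,G]$ *quiet* if the variables can be partitioned into sets $S$ and $L$ such that, with $B=\sum_{a\in S}b_a$, every $t\in[t_0,t_1]$ satisfies

$$\varphi(t)\ge\Lambda\max(B,t)\qquad\text{and}\qquad b_a\ge2\varphi(t)\ \text{ for all }a\in L.$$

On a quiet interval the variables in $S$ cost almost nothing, and the forces exerted by $L$ nearly cancel. We use a small part of these forces as a reserve, which absorbs all errors in one direction.

**Lemma 4.4.** *For every quiet interval there is a path of $\alpha$-good points from gain $t_0$ to gain $t_1$ with $O(n^{d-2})$ segments, each changing at most $2d$ variables.*

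**Proof.** *Step 1: the reserve.* Let $x^1$ be a basic optimal solution for $t_1$, and put $\Phi=\varphi(t_1)$. No variable of $L$ is at its upper bound in $x^1$, so at most $d$ of them are positive. Their sum is at least $\Phi-B\ge\Phi/2$. Hence some index $*\in L$ has $x^1_*\ge\Phi/(2d)$.

Let $\ell$ be obtained from $x^1$ by setting the variables of $S$ to zero, and let $v=\sum\ell_au_a$. Then $\|v\|\le t_1+B\le2\Phi/\Lambda$. For $t\in[t_0,t_1]$, define

$$\beta=B+t,\qquad \mu=\frac{4d\beta}{\Phi},\qquad r(t)=te-\mu v.$$

These are affine functions of $t$, and they satisfy

$$\beta\le\frac{2\varphi(t)}{\Lambda},\qquad \mu\|v\|\le\beta,\qquad \mu\ell_*\ge2\beta.$$

Let $\mathbf 1_*$ be the coordinate vector of the variable $*$, and put

$$\rho(x)=\Big\langle u_*,\ r(t)-\sum_{a\in S}x_au_a\Big\rangle,\qquad \Psi_t(x)=x+\mu\ell+\rho(x)\mathbf 1_*.$$

The map $\Psi_t$ leaves the variables of $S$ unchanged. If they are within their bounds, then

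$$|\rho(x)|\le2\beta\le\mu\ell_*,\qquad C(\Psi_t(x))\le\sum_{a\in L}x_a+(4d+3)\beta. \tag{5}$$

Let $\pi$ be the orthogonal projection onto $u_*^\perp$. The equation $\sum_a\Psi_t(x)_au_a=te$ is equivalent to

$$\sum_{a\in L}x_au_a+\sum_{a\in S}x_a\,\pi u_a=\pi r(t). \tag{6}$$

The *auxiliary program* minimizes $\sum_{a\in L}x_a$ subject to (6), $x\ge0$, and $x_a\le b_a$ for $a\in S$ only.

*Step 2: the auxiliary program gives good points.* By the choice of $\Lambda$ and the convexity of $\varphi$,

$$2\mu<\varphi(t)/\Phi\le t/t_1\le1.$$

Hence $t'=(t-2\mu t_1)/(1-2\mu)$ lies in $[0,t]$. Let $x^0$ be optimal for $t'$, and put $x'=(1-2\mu)x^0+2\mu x^1$. This point has gain $t$ and cost at most $\varphi(t)+8d\beta$, and it satisfies $x'\ge2\mu\ell$.

By (5), the preimage $\Psi_t^{-1}(x')=x'-\mu\ell-\rho(x')\mathbf 1_*$ is nonnegative. It is therefore feasible for the auxiliary program, with value at most $\varphi(t)+(8d+2)\beta$.

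Let $\tilde x$ be optimal for the auxiliary program. By (5), $\Psi_t(\tilde x)\ge0$ and

$$C(\Psi_t(\tilde x))\le\varphi(t)+(12d+5)\beta\le(1+\varepsilon)\varphi(t).$$

In particular, every coordinate of $\Psi_t(\tilde x)$ is at most $2\varphi(t)$, so the upper bounds on $L$ hold as well. Thus $\Psi_t(\tilde x)$ is $\alpha$-good with gain $t$. Its cost is at least $\varphi(t)$, so (5) also gives

$$\sum_{a\in L}\tilde x_a\ge\varphi(t)-(4d+3)\beta>0. \tag{7}$$

*Step 3: counting active vertices.* Add to $S$ a basis of $u_*^\perp$, with upper bounds zero, so that the columns of (6) span $\mathbb R^d$. Perturb the auxiliary costs to $c'$ as in Section 2. By (2), every active vertex $y$ lies in

$$Z=\{y:\langle u_a,y\rangle\le c'_a\text{ for all }a\in L\}.$$

Suppose that exactly $j$ of its tight columns belong to $S$. There are $O(n^j)$ choices for them. They determine a flat $\Pi$ of dimension $d-j$, and $y$ is a vertex of $Z\cap\Pi$.

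First let $d-j\ge3$. By the Upper Bound Theorem [7], a polyhedron defined by $O(n)$ inequalities in a space of fixed dimension $k$ has $O(n^{\lfloor k/2\rfloor})$ vertices. Since $\lfloor k/2\rfloor\le k-2$ for $k\ge3$, this case contributes $O(n^{d-2})$ active vertices.

Now let $d-j\le2$. Take a solution $\tilde x$ that satisfies (2) with $y$, and put $w=\sum_{a\in L}\tilde x_au_a$. By (7), $w$ is a nontrivial nonnegative combination of tight columns from $L$. Consequently $y$ maximizes $\langle w,\cdot\rangle$ on $Z$, and $w$ is linearly independent of the $j$ tight columns from $S$.

By (6), these $j+1$ vectors all lie in $u_*^\perp$. Therefore $j=d-2$, and $\Pi$ is a plane parallel to $u_*$. The function $\langle w,\cdot\rangle$ is nonconstant on $\Pi$, but constant in direction $u_*$. So $y$ lies on one of the at most two supporting lines of $Z\cap\Pi$ parallel to $u_*$. Each such line contains at most two vertices. Thus every $\Pi$ contributes at most four active vertices, and this case also gives $O(n^{d-2})$.

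Lemma 2.3 now yields a path $\tilde x(t)$ with $O(n^{d-2})$ segments, each changing at most $d$ variables. The map $\Psi_t(x)$ is affine in $(t,x)$ and alters only the at most $d$ variables in the support of $\ell$. Hence $\Psi_t(\tilde x(t))$ is the required path. □

**Theorem 4.5.** *For fixed $d\ge3$ and $\alpha>1$, every unit-cost instance has an $\alpha$-schedule with $O(n^{d-1})$ augmentations. It can be chosen to end in an optimal solution and to change at most $d+1$ weights per augmentation.*

**Proof.** Let $s_0\ge1$ be the first slope of $\varphi$. The function $\varphi(t)/t$, with value $s_0$ at $0$, is nondecreasing. Call a closed interval *flat* if $\varphi(t)$ or $\varphi(t)/t$ grows on it by a factor of at most $1+\varepsilon$.

On a flat interval $[t',t'']$, the segment joining optimal solutions for its ends consists of $\alpha$-good points. Indeed, its cost at gain $t$ is at most $t\varphi(t'')/t''$, which in both cases is at most $(1+\varepsilon)\varphi(t)$.

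We cover $[0,G]$ by $O(n)$ flat or quiet intervals. The set $\{t:\varphi(t)\le\Lambda s_0t\}$ is an interval $[0,t^\circ]$ with $t^\circ>0$, and $O(1)$ flat intervals cover it. If $t^\circ<G$, then $\varphi(t)\ge\Lambda t$ on $[t^\circ,G]$.

Order the variables so that $b_1\le\dots\le b_N$, and put $B_i=b_1+\dots+b_i$ and $B_0=0$. Each of the $N$ sets

$$\{t:\ B_i/3\le\varphi(t)\le\Lambda B_i\},\qquad i=1,\dots,N,$$

is covered by $O(1)$ flat intervals.

Let $t>t^\circ$ lie in none of these sets, and let $j$ be the largest index with $\Lambda B_j\le\varphi(t)$. Then $j<N$, because $\varphi\le B_N$. From $\varphi(t)<\Lambda B_{j+1}$ we get $\varphi(t)<B_{j+1}/3$, and hence $b_{j+1}>3\varphi(t)-B_j\ge2\varphi(t)$. So $t$ belongs to the interval

$$\{t\ge t^\circ:\ \Lambda B_j\le\varphi(t)\le b_{j+1}/2\},$$

which is quiet with $S=\{1,\dots,j\}$. This completes the cover.

Both properties pass to closed subintervals. We may therefore subdivide $[0,G]$ into $O(n)$ intervals, each flat or quiet. Fix an optimal solution at every point of subdivision. Cross each flat interval by one segment. Cross each quiet interval by Lemma 4.4, and join the ends of that path to the fixed optimal solutions by two segments of constant gain.

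The resulting $\alpha$-schedule has $O(n)$ segments that change $O(n)$ variables, and $O(n^{d-1})$ segments that change at most $2d$ variables. Lemma 4.3 turns it into a schedule with $O(n^2+n^{d-1})=O(n^{d-1})$ augmentations of the required kind. □

**Proof of Theorem 2.2.** Take $m=\lfloor(n-1)/(2d)\rfloor$ in the lower bounds, adding points of fixed weight if necessary. Part (a) is Theorem 3.3. Part (b) follows from Theorems 3.3 and 4.1. Part (c) follows from Theorem 4.2, together with Theorem 4.5 for $d\ge3$ and the algorithm of [5] for $d=2$. □

## 5 Conclusion

The linear number of augmentations in [5] depends on both the plane and unit costs. General costs in the plane can force a quadratic number, for any fixed approximation factor. Unit costs in $\mathbb R^3$ can force a cubic number for exact schedules, and a quadratic number for approximate ones. In growing dimension, Theorem 4.1 with $m=2$ gives more than $2^d$ augmentations for at most $4d+1$ points.

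These bounds concern schedules and cost curves. They do not bound the time needed to solve the problem for a single gap. Our examples use numbers of very different magnitudes, and we make no claim about their encoding length. It remains open how the answers change when all weight ranges are equal, and whether Theorem 4.5 holds with $d$ instead of $d+1$ weights per augmentation.
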